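\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ii}{\mathrm i}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Passive eigenvalue embedding with no spillover for Hermitian quadratic matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
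\maketitle

{\small\noindent{\bf Abstract.}
We ask which eigenvalues can be embedded, with no spillover, in a Hermitian or real symmetric polynomial $Q(z)=z^2M+zD+K$ if all three coefficients have to stay positive definite. We give a necessary and sufficient condition for the updates of Ganai and Adhikari, and more generally for updates that preserve the contribution of the fixed modes to $Q(z)^{-1}$. It consists of finitely many counting inequalities and involves only the real targets. In particular, a spectral block without real eigenvalues can be moved to any self-conjugate list of points in the open left half-plane. For real models, simple damped nonreal eigenvalues and nonreal targets, we give a closed-form update that also allows singular damping. It rescales each mode shape by an amount given by a hyperbolic distance, and no smaller amount works for all models. Finally, for one nonreal mode of a real model whose compressed polynomial has no real eigenvalue, we show that the updates in this family that only add mass reach exactly the interior of a hyperbolic ellipse.

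\medskip\noindent{\bf Keywords.} Eigenvalue embedding, no spillover, passivity, positive definite damping, sign characteristic, hyperbolic metric

\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A29, 65F18, 93B55\par}

\section{Introduction}

This paper concerns the damping matrix produced by no spillover updating of a vibrating system $M\ddot q+D\dot q+Kq=0$. Such an update replaces a few eigenvalues of $Q(z)=z^2M+zD+K$ and retains all the other eigenpairs, which are usually unknown. The updated model can be stable, with positive definite mass and stiffness, and still have an indefinite damping matrix (see Example \ref{ex1}). It then gains energy along some motions. We determine when this can be avoided.

Let $\K\in\{\R,\C\}$, and let $M,D,K\in\K^{n\times n}$ be Hermitian with $M$ nonsingular. We call $Q$ \emph{passive} if $M>0$, $K>0$ and $D\ge0$, and \emph{strictly passive} if moreover $D>0$. The eigenvalues of a strictly passive polynomial lie in the open left half-plane $\C_-$. An \emph{invariant pair} of $Q$ is a pair $(X,\Lam)\in\K^{n\times p}\times\K^{p\times p}$ with $MX\Lam^2+DX\Lam+KX=0$. We study the following problem.

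\medskip
{\bf (P) (Passive embedding with no spillover)} Split the spectral data of $Q$ into an invariant pair $(X,\Lam)$ of size $p$, which is to be changed, and a fixed invariant pair $(X_f,\Lam_f)$ of size $2n-p$. For which self-conjugate lists $\Sigma$ of $p$ numbers can the eigenvalues of $\Lam$ be replaced by $\Sigma$, with $(X_f,\Lam_f)$ preserved, so that the new polynomial is strictly passive?
\medskip

Symmetric no spillover updates are constructed in \cite{CDLW,CCL,KD,L}. Ganai and Adhikari \cite{GA} unify such constructions in one formula, which depends on a matrix parameter $P$. Chu, Chu and Lin \cite{CCL} give solvability conditions for keeping the mass and stiffness matrices positive definite. The algorithm in \cite[Section 4]{GA} has the same aim. It asks for a $P$ that makes the increments of $M$ and $K$ positive semidefinite, leaves open when such a $P$ exists, and requires the damping matrix only to be symmetric. Definiteness of the coefficients, including $D$, has been studied for the inverse problem in which a whole polynomial is built from spectral data \cite{LP,LZ}. In that problem the eigenvectors are at one's disposal, whereas in {\bf (P)} most of them are fixed and unknown. We know of no earlier description of the spectra attainable in {\bf (P)}.

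Our contributions are as follows.
\begin{enumerate}
\item For strictly passive $Q$, and under a weaker hypothesis that allows indefinite $D$, Theorem \ref{main} describes exactly the lists attainable by the updates of \cite{GA}. The answer is the same for the wider class of \emph{modal updates} (Definition \ref{modal}). Nothing is assumed about the rank of $X$ or the Jordan structure. If $Q$ is strictly passive and $\Lam$ has no real eigenvalue, every self-conjugate list in $\C_-$ is attainable (Corollary \ref{free}).
\item Let $Q$ be real and passive, and let $\lam$ be a simple eigenvalue and $\theta$ a target, both in the open second quadrant. Theorem \ref{closed} shows that it suffices to replace the normalized mode shape $u+\ii v$ by $e^{s/2}u+\ii e^{-s/2}v$, where $s$ is the hyperbolic distance from $-\lam^2$ to $-\theta^2$. Any number of modes can be treated at once. No smaller $s$ works for all passive models.
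\item For one simple nonreal mode of a real model with $M>0$, such that $X^TQ(z)X$ has no real eigenvalue, the semidefiniteness requirement of the algorithm in \cite{GA} can be met exactly for the targets inside an explicit hyperbolic ellipse (Theorem \ref{ellipse}). The updates in item 2 have increments of the opposite sign.
\end{enumerate}

Section 2 reduces strict passivity to one matrix inequality. Section 3 proves a converse of Weyl's monotonicity theorem for indefinite pencils, which decides when that inequality can be satisfied. Section 4 contains the three results above, and Section 5 gives examples.

\medskip
{\bf Notation.} We write $\nu_+(H)$ and $\nu_-(H)$ for the numbers of positive and negative eigenvalues of a Hermitian matrix $H$. Both are lower semicontinuous and subadditive in $H$. Lists are counted with multiplicity, $\sigma(A)$ is the spectrum of $A$, and $z-A$ means $zI-A$. The upper half-plane $\HH$ carries the hyperbolic distance $d$, given by
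\[
\cosh d(z,z')=1+\frac{|z-z'|^2}{2\im z\,\im z'} .
\]
For $z\in\C$ and $s\in\R$ we put
\[
J=\mat{0&1\\1&0},\qquad W(z,s)=\mat{e^s\im z&\re z\\ \re z&-e^{-s}\im z}.
\]

\section{Invariant pairs and the inverse of the updated polynomial}

Throughout, the two invariant pairs satisfy
\begin{equation}\label{A}
V=\mat{X&X_f\\X\Lam&X_f\Lam_f}\ \text{is nonsingular},\qquad \sigma(\Lam^*)\cap\sigma(\Lam_f)=\emptyset .
\end{equation}
Such pairs exist whenever a self-conjugate set of eigenvalues is selected with full multiplicities. Put
\[
M_1=X^*MX,\qquad S=M_1\Lam+\Lam^*M_1+X^*DX,\qquad C=M^{-1}DM^{-1},
\]
and define $S_f$ from $(X_f,\Lam_f)$ in the same way as $S$. By \cite[Proposition 2.2]{GA}, we have $S\Lam=\Lam^*S$ and
\[
V^*\mat{D&M\\M&0}V=\diag(S,S_f).
\]
Hence $G=S^{-1}$ and $G_f=S_f^{-1}$ exist, and $\Lam G$ is Hermitian. We write $p_\pm=\nu_\pm(G)$. The resolvent form of $Q$ \cite{GLR1} (see also \cite{CX,ZYL}) reads
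\begin{equation}\label{res}
Q(z)^{-1}=X(z-\Lam)^{-1}GX^*+F(z),\qquad F(z)=X_f(z-\Lam_f)^{-1}G_fX_f^* .
\end{equation}
At infinity,
\begin{equation}\label{exp}
Q(z)^{-1}=z^{-2}M^{-1}-z^{-3}C+O(z^{-4}).
\end{equation}

We now recall the update of \cite[Theorems 3.6 and 3.8]{GA}. Call $\Theta\in\K^{p\times p}$ \emph{admissible} if $\Theta G$, or equivalently $S\Theta$, is Hermitian. In the notation of \cite{GA}, $\Theta=P\Lam_aP^{-1}$. Put
\[
E=(\Lam-\Theta)G,\qquad R=S-M_1(\Lam-\Theta)=(I-M_1E)S,\qquad U(z)=zMX+MX\Lam+DX .
\]
If $R$ is nonsingular, we say that $Q_\Theta$ is \emph{defined}, and set
\begin{equation}\label{upd}
Q_\Theta(z)=Q(z)+U(z)ZU(\bar z)^*,\qquad Z=(\Lam-\Theta)R^{-1}=(I-EM_1)^{-1}E .
\end{equation}
The cited theorems state that the coefficients $M_\Theta,D_\Theta,K_\Theta$ of $Q_\Theta$ are Hermitian, and that $(X,\Theta)$ and $(X_f,\Lam_f)$ are invariant pairs of $Q_\Theta$.

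The next proposition expresses this update in the spirit of the spectral decompositions in \cite{CX,L}.

\begin{proposition}\label{inv}
Let $\Theta$ be admissible and let $Q_\Theta$ be defined. Then $M_\Theta$ is nonsingular, the eigenvalues of $Q_\Theta$ are those of $\Theta$ and $\Lam_f$, and
\begin{equation}\label{resnew}
Q_\Theta(z)^{-1}=X(z-\Theta)^{-1}GX^*+F(z).
\end{equation}
Consequently
\begin{align}
M_\Theta^{-1}&=M^{-1}+X(\Theta-\Lam)GX^*,\label{mM}\\
M_\Theta^{-1}D_\Theta M_\Theta^{-1}&=C+X(\Lam^2-\Theta^2)GX^*,\label{mD}\\
K_\Theta^{-1}&=K^{-1}+X(\Lam^{-1}-\Theta^{-1})GX^*,\label{mK}
\end{align}
where \eqref{mK} requires $K$ and $\Theta$ to be nonsingular.
\end{proposition}

\begin{proof}
Write $U^\sharp(z)=U(\bar z)^*$. Multiplying out gives $Q(z)X=U(z)(z-\Lam)$ and $U^\sharp(z)X=M_1(z-\Lam)+S$. Thus $Q^{-1}U=X(z-\Lam)^{-1}$ and $U^\sharp Q^{-1}=(z-\Lam^*)^{-1}X^*$. Since $ES=\Lam-\Theta$,
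\[
I+ZU^\sharp Q^{-1}U=(I-EM_1)^{-1}\bigl(I+ES(z-\Lam)^{-1}\bigr)=(I-EM_1)^{-1}(z-\Theta)(z-\Lam)^{-1}.
\]
Taking determinants shows that $\det Q_\Theta(z)$ is a nonzero multiple of $\det(z-\Theta)\det(z-\Lam_f)$, which has degree $2n$. This proves the first two claims. The Woodbury formula gives
\[
Q_\Theta^{-1}=Q^{-1}-X(z-\Theta)^{-1}E(z-\Lam^*)^{-1}X^*
=Q^{-1}+X(z-\Theta)^{-1}(\Theta-\Lam)(z-\Lam)^{-1}GX^*,
\]
which is \eqref{resnew}. Now \eqref{mM} and \eqref{mD} follow from \eqref{exp}, and \eqref{mK} follows by putting $z=0$.
\end{proof}

So $Q_\Theta$ preserves the whole contribution $F$ of the fixed modes to the frequency response. We give this property a name.

\begin{definition}\label{modal}
A \emph{modal update} of $Q$ with target $\Lam_a\in\K^{p\times p}$ is a Hermitian quadratic polynomial $\widetilde Q$, with nonsingular leading coefficient, such that
\[
\widetilde Q(z)^{-1}=Y(z-\Lam_a)^{-1}G_aY^*+F(z)
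\]
for some $Y\in\K^{n\times p}$ and some nonsingular Hermitian $G_a\in\K^{p\times p}$ with $\Lam_aG_a$ Hermitian.
\end{definition}

For every admissible $\Theta$, let $C_\Theta$ denote the right side of \eqref{mD}. For stable spectra, this one matrix controls the nonsingularity of $R$ and the definiteness of all three coefficients.

\begin{lemma}\label{one}
Let $\Theta$ be admissible, with $\sigma(\Theta)\cup\sigma(\Lam_f)\subset\C_-$. Then $Q_\Theta$ is defined and strictly passive if and only if $C_\Theta>0$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{mD}. Let $C_\Theta>0$, and suppose that $R$ is singular. Then $\eta=EM_1\eta$ for some $\eta\ne0$. Put $y=MX\eta$ and $\xi=X^*y=M_1\eta$. Since $\eta=E\xi$, we have $y\neq0$ and
\[
y^*Cy=\eta^*(S-M_1\Lam-\Lam^*M_1)\eta=\xi^*(ESE-\Lam E-E\Lam^*)\xi .
\]
On the other hand,
\[
\Theta^2G=\Theta G\Theta^*=(\Lam-ES)G(\Lam^*-SE)=\Lam^2G+ESE-\Lam E-E\Lam^* .
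\]
Hence $y^*C_\Theta y=0$, a contradiction. So $Q_\Theta$ is defined, and $D_\Theta>0$ by \eqref{mD}.

Along any solution of $M_\Theta\ddot q+D_\Theta\dot q+K_\Theta q=0$, the energy $\dot q^*M_\Theta\dot q+q^*K_\Theta q$ has derivative $-2\dot q^*D_\Theta\dot q\le0$. The energy tends to zero, because all eigenvalues of $Q_\Theta$ lie in $\C_-$. It is therefore nonnegative for all initial data, so $M_\Theta\ge0$ and $K_\Theta\ge0$. Both matrices are nonsingular by Proposition \ref{inv}.
\end{proof}

\section{Monotonicity for indefinite Hermitian pencils}

The inequality $C_\Theta>0$ is a lower bound on the Hermitian matrix $H=-\Theta^2G$, while the target prescribes the eigenvalues of the pencil $H-\mu G$. In this section we decide when two such requirements are compatible. Here $G\in\K^{p\times p}$ is any nonsingular Hermitian matrix, and $p_\pm=\nu_\pm(G)$.

For $G=I$, the next theorem is Weyl's monotonicity theorem with its elementary converse; see \cite{WZ} for further converses in the definite case. The proof pairs real eigenvalues according to their signs, a device used for second order realizations in \cite{LZ,DRV}. Over $\C$, a related inertia criterion for isotropic subspaces is due to Li and Sze \cite{LS}.

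\begin{theorem}\label{weyl}
Let $A,H\in\K^{p\times p}$ be Hermitian. There is $T\in\K^{p\times p}$ with $TGT^*=G$ and $THT^*>A$ if and only if
\begin{equation}\label{g}
g(\mu):=\nu_+(H-\mu G)+\nu_-(A-\mu G)\ge p\qquad\text{for all }\mu\in\R .
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from $THT^*-A=T(H-\mu G)T^*+(\mu G-A)$ and subadditivity. Assume \eqref{g}.

\emph{Step 1: reduction to simple eigenvalues.} There is $\mu_0$ such that $g(\mu)=p$ for $|\mu|\ge\mu_0$, for all pairs near $(A,H)$. By lower semicontinuity and the compactness of $[-\mu_0,\mu_0]$, condition \eqref{g} holds in a neighbourhood of $(A,H)$. The discriminant of $\det(H-\mu G)\det(A-\mu G)$ is a polynomial in the real parameters of $A$ and $H$. It is not identically zero, as one sees by taking all three matrices diagonal in a suitable basis. So there are nearby $A'>A$ and $H'<H$ whose pencils have $2p$ distinct eigenvalues in total. A matrix $T$ that works for $(A',H')$ also works for $(A,H)$. We may therefore assume that the $2p$ eigenvalues are distinct.

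By the canonical form of Hermitian pairs \cite[Chapters 5 and 6]{GLR2}, each of $(H,G)$ and $(A,G)$ is then congruent over $\K$ to a direct sum of the following blocks: a $1\times1$ block $(\varepsilon\phi,\varepsilon)$ with sign $\varepsilon=\pm1$ for each real eigenvalue $\phi$, and a block $(W(\phi,0),J)$ for each eigenvalue $\phi\in\HH$.

\emph{Step 2: pairing.} As $\mu$ increases, $g$ rises by one across an eigenvalue of $(H,G)$ of sign $-1$ or an eigenvalue of $(A,G)$ of sign $+1$. It falls by one across each of the other real eigenvalues. Since $g\ge p=g(\pm\infty)$, there are equally many rises and falls, and the $j$th rise $\alpha$ lies to the left of the $j$th fall $\beta$. Pair these two eigenvalues. There are three cases.
\begin{itemize}
\item They belong to different pencils. Then they have the same sign, and the $1\times1$ block of $H$ exceeds that of $A$ by $\beta-\alpha>0$.
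\item Both belong to $(H,G)$. They form the block $(\diag(-\alpha,\beta),\diag(-1,1))$. In the basis $(1,1)^T/\sqrt2$, $(-1,1)^T/\sqrt2$ it becomes $([h_{kl}],J)$ with $h_{11}=(\beta-\alpha)/2>0$.
\item Both belong to $(A,G)$. They form the block $(\diag(-\beta,\alpha),\diag(-1,1))$. In the same basis it becomes $([a_{kl}],J)$ with $a_{22}=(\alpha-\beta)/2<0$.
\end{itemize}

\emph{Step 3: the remaining blocks.} The first case uses equally many dimensions of the two pencils. Every block $W(\phi,0)$ has a positive $(1,1)$ entry and a negative $(2,2)$ entry. What remains of the two pencils therefore consists of equally many blocks $([h_{kl}],J)$ with $h_{11}>0$ and $([a_{kl}],J)$ with $a_{22}<0$. Match them arbitrarily. The matrix $T_t=\diag(t,t^{-1})$ satisfies $T_tJT_t=J$, and
\[
T_t[h_{kl}]T_t-[a_{kl}]=\mat{t^2h_{11}-a_{11}&h_{12}-a_{12}\\h_{12}-a_{12}&t^{-2}h_{22}-a_{22}}>0
\]
for large $t$. Altogether we obtain nonsingular $T_1,T_2$ with $T_1GT_1^*=T_2GT_2^*$ and $T_1HT_1^*>T_2AT_2^*$. Take $T=T_2^{-1}T_1$.
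\end{proof}

We need a version for a rectangular matrix $X$ of any rank. Rank deficiency occurs, for instance, for the nonreal modes of a proportionally damped model.

\begin{corollary}\label{rect}
Let $X\in\K^{n\times p}$, and let $N\in\K^{n\times n}$ and $H\in\K^{p\times p}$ be Hermitian. Suppose that $N$ is positive definite on $\ker X^*$, and that
\[
\nu_+(N+\mu XGX^*)+\nu_+(H-\mu G)\ge n\qquad\text{for all }\mu\in\R .
\]
Then $N+XTHT^*X^*>0$ for some $T\in\K^{p\times p}$ with $TGT^*=G$.
\end{corollary}

\begin{proof}
By Finsler's lemma, $N+\tau XX^*>0$ for some $\tau>0$. Put $\widehat N=\diag(N,I_p)$ and $\widehat X=\mat{X\\ \delta I_p}$. We claim that, for small $\delta>0$,
\begin{equation}\label{hat}
\nu_+(\widehat N+\mu\widehat XG\widehat X^*)+\nu_+(H-\mu G)\ge n+p\qquad\text{for all }\mu\in\R .
\end{equation}
For small $\delta$ we have $\widehat N+\tau\widehat X\widehat X^*>0$. By subadditivity, \eqref{hat} then holds with $\tau I$ in place of $H$. There is $\mu_0$, independent of $\delta$, such that $\nu_+(\tau I-\mu G)=\nu_+(H-\mu G)$ for $|\mu|\ge\mu_0$. This proves \eqref{hat} for these $\mu$. For $|\mu|\le\mu_0$, it holds at $\delta=0$ by hypothesis, and so for small $\delta$ by lower semicontinuity and compactness.

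Fix such a $\delta$ and a nonsingular $L$ with $L\widehat X=\mat{I_p\\0}$. Write $L\widehat NL^*=[N_{kl}]_{k,l=1}^2$. Then $N_{22}>0$, because $\widehat N+\tau\widehat X\widehat X^*>0$. Put $A=N_{12}N_{22}^{-1}N_{21}-N_{11}$. For every Hermitian $B$, the matrix $\widehat N+\widehat XB\widehat X^*$ is congruent to $\diag(B-A,I_n)$. Thus \eqref{hat} is \eqref{g}, and Theorem \ref{weyl} gives $T$ with $TGT^*=G$ and $\widehat N+\widehat XTHT^*\widehat X^*>0$. The leading $n\times n$ block of this inequality is the assertion.
\end{proof}

When only the eigenvalues of $(H,G)$ are prescribed, one choice of $H$ is best for all $\mu$ simultaneously. Part (a) below is an inertia count of the kind used in \cite{NN}.

\begin{lemma}\label{best}
Let $\Phi$ be a self-conjugate list of $p$ numbers with real members $\phi_1\le\dots\le\phi_r$. Put
\[
b_-(\mu)=p_++\#\{j:\phi_j<\mu\},\qquad b_+(\mu)=p_-+\#\{j:\phi_j>\mu\}.
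\]
\begin{itemize}
\item[(a)] If $H$ is Hermitian and $HG^{-1}$ has eigenvalues $\Phi$, then $r\ge|p_+-p_-|$, and $\nu_+(H-\mu G)\le\min\{b_-(\mu),b_+(\mu)\}$ for all $\mu\in\R$.
\item[(b)] If $r\ge|p_+-p_-|$, there is such an $H\in\K^{p\times p}$ for which equality holds for all $\mu\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\nu_+(H-\mu G)$ equals $p_+$ near $-\infty$ and $p_-$ near $+\infty$. It is constant between real eigenvalues, and across an eigenvalue it changes by at most the multiplicity. At an eigenvalue it is at most each of its one-sided limits. Both claims follow.

(b) The number $c=(p-r)/2$ of nonreal pairs is at most $\min\{p_+,p_-\}$. Use a block $(W(\phi,0),J)$ for each of them. Give the sign $-1$ to the smallest $p_--c$ real members and the sign $+1$ to the other $p_+-c$, and use the blocks $(\varepsilon\phi_j,\varepsilon)$. Choose $\phi_*$ so that the members of sign $-1$ are $\le\phi_*$ and those of sign $+1$ are $\ge\phi_*$. As long as $\phi_*$ occurs in two $1\times1$ blocks of opposite signs, replace these two blocks by
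\[
\left(\mat{1&\phi_*\\ \phi_*&0},\,J\right).
\]
The second components sum to a matrix congruent to $G$, so after a congruence we have a pair $(H,G)$ with eigenvalues $\Phi$.

Each $2\times2$ block contributes exactly one to $\nu_+(H-\mu G)$ for every $\mu$. Hence $\nu_+(H-\mu G)$ equals $b_-(\mu)$ for $\mu<\phi_*$ and $b_+(\mu)$ for $\mu>\phi_*$. At $\mu=\phi_*$ it equals $b_-(\mu)$ if no $1\times1$ block of sign $+1$ remains at $\phi_*$, and $b_+(\mu)$ otherwise. Together with (a), this gives equality.
\end{proof}

\section{Solution of the passive embedding problem}

\subsection{The attainable spectra}

We return to the setting of Section 2 and assume that
\begin{equation}\label{B}
\sigma(\Lam_f)\subset\C_-\qquad\text{and}\qquad C\ \text{is positive definite on }\ker X^* .
\end{equation}
This holds if $Q$ is strictly passive. It is also necessary for any $Q_\Theta$ to be strictly passive, since $C_\Theta$ and $C$ agree on $\ker X^*$. It allows $D$ to be indefinite and $\Lam$ to be unstable. For $\mu\in\R$ define
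\[
N(\mu)=C+X(\Lam^2+\mu I)GX^*,\qquad w(\mu)=n-\nu_+(N(\mu)).
\]
These quantities are computed without the fixed pair.

\begin{theorem}\label{main}
Assume \eqref{A} and \eqref{B}. Let $\Sigma$ be a self-conjugate list of $p$ numbers in $\C_-$, with real members $\theta_1,\dots,\theta_r$. The following are equivalent.
\begin{itemize}
\item[(a)] There is an admissible $\Theta\in\K^{p\times p}$ with eigenvalues $\Sigma$ such that $Q_\Theta$ is defined and strictly passive.
\item[(b)] There is a strictly passive modal update of $Q$ whose target has eigenvalues $\Sigma$.
\item[(c)] We have $r\ge|p_+-p_-|$ and, for all $\mu\in\R$,
\begin{equation}\label{count}
\#\{j:-\theta_j^2<\mu\}\ge w(\mu)-p_+,\qquad \#\{j:-\theta_j^2>\mu\}\ge w(\mu)-p_- .
\end{equation}
\end{itemize}
It suffices to check \eqref{count} at the real points where the rank of $N(\mu)$ is below its maximum. There are at most $p$ such points.
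\end{theorem}

\begin{proof}
Let $\Phi$ be the list of the numbers $-\theta^2$ with $\theta\in\Sigma$. Since $\Sigma$ avoids the imaginary axis, the real members of $\Phi$ are $-\theta_1^2,\dots,-\theta_r^2$. In the notation of Lemma \ref{best}, \eqref{count} says that $w\le\min\{b_-,b_+\}$.

(a)$\Rightarrow$(b). This is \eqref{resnew}.

(b)$\Rightarrow$(c). Use the notation of Definition \ref{modal}, and let $\widetilde C>0$ be the analogue of $C$ for $\widetilde Q$. Comparing the coefficients of $z^{-1}$ and $z^{-3}$ by means of \eqref{exp} gives
\[
YG_aY^*=-X_fG_fX_f^*=XGX^*,\qquad \widetilde C=C+X\Lam^2GX^*+YH_aY^*,
\]
where $H_a=-\Lam_a^2G_a$ is Hermitian. The matrix $[Y\ X_f]$ has rank $n$, because $\widetilde Q(z)^{-1}$ is nonsingular. So the nonsingular form $\diag(G_a,G_f)$ of order $2n$ vanishes on a subspace of dimension $n$, and has inertia $(n,n)$. The same holds for $\diag(G,G_f)$. Hence $\nu_\pm(G_a)=p_\pm$. For every real $\mu$ we have
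\[
0<\widetilde C=N(\mu)+Y(H_a-\mu G_a)Y^*,
\]
so $\nu_+(H_a-\mu G_a)\ge w(\mu)$. Lemma \ref{best}(a), applied to $(H_a,G_a)$, gives (c).

(c)$\Rightarrow$(a). Lemma \ref{best}(b) gives a Hermitian $H$ such that $HS$ has eigenvalues $\Phi$ and $\nu_+(H-\mu G)\ge w(\mu)$ for all $\mu$. By \eqref{B}, Corollary \ref{rect} applies with $N=N(0)$. Replacing $H$ by $THT^*$ replaces $HS$ by $T(HS)T^{-1}$, so we may assume that $N(0)+XHX^*>0$.

The eigenvalues $\theta^2$ of $-HS$ avoid $(-\infty,0]$. Put
\[
\Theta=-(-HS)^{1/2},
\]
with the principal square root. Then $\Theta$ has eigenvalues $\Sigma$. Since $\Phi$ is self-conjugate, Hermite interpolation expresses $\Theta$ as a polynomial in $HS$ with real coefficients. Hence $\Theta$ lies in $\K^{p\times p}$ and is admissible. Finally, $-\Theta^2G=H$, so $C_\Theta=N(0)+XHX^*>0$. Lemma \ref{one} gives (a).

For the last assertion, note that every minor of $N(\mu)$ has degree at most $p$ in $\mu$. So the rank drops at no more than $p$ points. These points cut $\R$ into open intervals on which $w$ is constant, and the value of $w$ at an endpoint is at least its value on the interval. The left side of the first inequality in \eqref{count} is nondecreasing in $\mu$. That inequality therefore holds on an interval if it holds at the left endpoint. On the interval that is unbounded to the left it is automatic: choosing $\tau$ with $N(0)+\tau XX^*>0$ gives $w(\mu)\le\nu_+(\tau I-\mu G)=p_+$ near $-\infty$. The second inequality is treated in the same way, using right endpoints.
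\end{proof}

Condition (c) does not involve the positions of the nonreal targets. This has the following consequence.

\begin{corollary}\label{free}
Assume \eqref{A} and \eqref{B}. If some list without real members is attained by a strictly passive $Q_\Theta$, then so is every self-conjugate list of $p$ numbers in $\C_-$. This is the case whenever $Q$ is strictly passive and $\Lam$ has no real eigenvalue.
\end{corollary}

\begin{proof}
For $r=0$, condition (c) says that $p_+=p_-\ge w(\mu)$ for all $\mu$. Then (c) holds for every list. For the second statement, use $Q_\Lam=Q$.
\end{proof}

\begin{remark}
The necessity of (c) is a statement about modal updates, and this restriction cannot simply be dropped. For $Q(z)=(z+1)(z+2)$ and $\Lam=-1$, condition (c) reads $\theta>-2$. The strictly passive polynomial $(z+3)(z+2)$ retains the eigenpair at $-2$, but it reverses the sign of the residue of $Q^{-1}$ there.
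\end{remark}

\subsection{A closed form for nonreal modes}

From now on $\K=\R$. Every real symmetric $2\times2$ matrix with positive $(1,1)$ entry and negative $(2,2)$ entry equals $W(z,s)$ for a unique $(z,s)\in\HH\times\R$. In these coordinates the semidefinite order is described by the hyperbolic distance.

\begin{lemma}\label{hyp}
Let $z,z'\in\HH$ and $\Delta=W(z',s')-W(z,s)$. Then
\begin{equation}\label{det}
\det\Delta=2\im z\,\im z'\,\bigl(\cosh(s'-s)-\cosh d(z,z')\bigr).
\end{equation}
Moreover, $\Delta\ge0$ if and only if $s'-s\ge d(z,z')$, and $\Delta>0$ if and only if $s'-s>d(z,z')$.
\end{lemma}

\begin{proof}
With $z=x+\ii y$ and $z'=x'+\ii y'$, we have
\[
\det\Delta=2yy'\cosh(s'-s)-y^2-y'^2-(x-x')^2,
\]
which is \eqref{det}. Also
\[
e^{-(s+s')/2}\Delta_{11}+e^{(s+s')/2}\Delta_{22}=2(y+y')\sinh\tfrac{s'-s}{2}.
\]
The matrix $\Delta$ is positive semidefinite (definite) exactly when its determinant and this weighted trace are both nonnegative (positive).
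\end{proof}

Let $\lam_1,\dots,\lam_m\in\HH$ be distinct simple eigenvalues of $Q$, with eigenvectors $x_j=u_j+\ii v_j$, where $u_j,v_j\in\R^n$. Simplicity implies $x_j^TQ'(\lam_j)x_j\ne0$, so we may normalize by
\begin{equation}\label{norm}
x_j^T(2\lam_jM+D)x_j=2\ii .
\end{equation}
Take $X=[u_1\ v_1\ \cdots\ u_m\ v_m]$ and $\Lam=\diag\bigl(W(\lam_j,0)J\bigr)$. The relation $S\Lam=\Lam^TS$ forces $S$ to be block diagonal, with symmetric $2\times2$ blocks $S_j$ of trace zero. With $\zeta=(1,\ii)^T$, equation \eqref{norm} says that $\zeta^TS_j\zeta=2\ii$. Therefore
\[
S=G=\diag(J,\dots,J).
\]

Let $\Omega=\HH\cap\C_-$. The map $z\mapsto-z^2$ sends $\Omega$ conformally onto $\HH$, so
\[
\rho(\lam,\theta)=d(-\lam^2,-\theta^2)
\]
is the hyperbolic distance of the quadrant $\Omega$.

\begin{theorem}\label{closed}
\begin{itemize}
\item[(a)] Let $Q$ be real and passive, and let $\lam_1,\dots,\lam_m\in\Omega$ be distinct simple eigenvalues, normalized as above. Let $\theta_1,\dots,\theta_m\in\Omega$, and put
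\[
\Theta=\diag\bigl(W(\theta_j,s_j)J\bigr),\qquad s_j\ge\rho(\lam_j,\theta_j).
\]
Then $Q_\Theta$ is defined and passive, and it has the eigenvalues $\theta_j,\bar\theta_j$ in place of $\lam_j,\bar\lam_j$. Moreover,
\[
0<M_\Theta\le M,\qquad 0<K_\Theta\le K,\qquad M_\Theta^{-1}D_\Theta M_\Theta^{-1}\ge M^{-1}DM^{-1}.
\]
\item[(b)] Let $\lam,\theta\in\Omega$ and $s<\rho(\lam,\theta)$. There is a real strictly passive $Q$ of order $2$, with simple eigenvalue $\lam$, such that for $\Theta=W(\theta,s)J$ the update $Q_\Theta$ is undefined or not passive.
\end{itemize}
\end{theorem}

\begin{proof}
For fixed $s$, the map $z\mapsto W(z,s)J$ is a homomorphism of real algebras from $\C$ to $\R^{2\times2}$, and $W(z,s)J$ has eigenvalues $z,\bar z$. The Schwarz--Pick lemma for the inclusion $\Omega\subset\HH$, and the fact that $z\mapsto-1/z$ is an isometry of $\HH$, give
\begin{equation}\label{sp}
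d(-1/\lam,-1/\theta)=d(\lam,\theta)\le\rho(\lam,\theta)\qquad(\lam,\theta\in\Omega).
\end{equation}

(a) Let $f(z)$ be any of $z$, $-z^2$, $-1/z$. By \eqref{sp} and Lemma \ref{hyp},
\[
\bigl(f(\Theta)-f(\Lam)\bigr)G=\diag\bigl(W(f(\theta_j),s_j)-W(f(\lam_j),0)\bigr)\ge0 .
\]
The choice $f(z)=z$ shows that $\Theta$ is admissible and $E\le0$. Since $M_1\ge0$, all eigenvalues of $I-M_1E$ are at least $1$, so $Q_\Theta$ is defined. The three choices of $f$, inserted in \eqref{mM}--\eqref{mK}, give the stated inequalities.

(b) Let $0<\delta<\im(-\lam^2)$. Then $W(-\lam^2,0)-\delta I=W(-\kappa^2,-t)$ for some $\kappa\in\Omega$ and $t\in\R$. We have $\kappa\ne\lam$, since $(\im\kappa^2)^2=(\im\lam^2)^2-\delta^2$. Lemma \ref{hyp} gives $t>\rho(\lam,\kappa)$. Put
\[
\Lam=W(\lam,0)J,\quad L=W(\kappa,-t)J,\quad M^{-1}=(\Lam-L)J,\quad Q(z)=(z-L^T)M(z-\Lam).
\]
Here $M^{-1}>0$ by \eqref{sp} and Lemma \ref{hyp}. Since $JL^T=LJ$,
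\[
Q(z)^{-1}=\bigl((z-\Lam)^{-1}-(z-L)^{-1}\bigr)J .
\]
So $Q$ is symmetric, $C=(L^2-\Lam^2)J=\delta I$, and $K^{-1}=W(-1/\lam,0)-W(-1/\kappa,-t)>0$. Thus $Q$ is strictly passive. The pair $(I,\Lam)$ is invariant, with $S=(\Lam-L)^TM=J$, so it satisfies \eqref{norm}. Now
\[
C_\Theta=\delta I+W(-\theta^2,s)-W(-\lam^2,0).
\]
By Lemma \ref{hyp}, this matrix has a negative eigenvalue for small $\delta$. The claim follows from \eqref{mD}.
\end{proof}

The passage from $-z^2$ to $z$ and $-1/z$ in this proof is an analogue, for nonreal spectra, of the indefinite L\"owner inequality of Ando \cite{An}. In the notation of \cite{GA}, part (a) chooses $P$ with diagonal blocks $\diag(e^{s_j/2},e^{-s_j/2})$. The new eigenvectors are therefore $e^{s_j/2}u_j+\ii e^{-s_j/2}v_j$. With $s_j=\rho(\lam_j,\theta_j)$, the perturbation tends to zero as the targets tend to the old eigenvalues. We summarize the procedure.

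\medskip
\noindent\rule{\textwidth}{0.5pt}\\
{\bf Algorithm}\\
{\bf Input:} A real passive $Q$, eigenpairs $(\lam_j,x_j)$ with distinct simple $\lam_j\in\Omega$, and targets $\theta_j\in\Omega$.\\
{\bf Output:} A real passive no spillover update with the eigenvalues $\theta_j,\bar\theta_j$.\\
{\bf 1.} Scale each $x_j$ to satisfy \eqref{norm}, and form $X$ and $\Lam$.\\
{\bf 2.} Put $s_j=d(-\lam_j^2,-\theta_j^2)$ and $E=\diag\bigl(W(\lam_j,0)-W(\theta_j,s_j)\bigr)$.\\
{\bf 3.} Compute $Z=(I-EX^TMX)^{-1}E$ and return $Q(z)+U(z)ZU(z)^T$.\\
\rule{\textwidth}{0.5pt}

\subsection{Updates that add mass and stiffness}

Step 2 of the algorithm in \cite{GA} asks that $R^T(\Lam-\Theta)=R^TZR$ be positive semidefinite, that is, $Z\ge0$. By \eqref{upd}, this gives $M_\Theta\ge M$ and $K_\Theta\ge K$. Conversely, $M_\Theta\ge M$ implies $Z\ge0$ when $X$ has full column rank.

We find the targets for which this is possible when one mode $x=u+\ii v$ is changed. The hypothesis on $X^TQ(z)X$ below holds, for example, if $u$ and $v$ are independent and $Q$ has no real eigenvalue, since then $Q(\mu)>0$ for all real $\mu$.

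\begin{theorem}\label{ellipse}
Let $Q$ be real symmetric with $M>0$. Let $\lam\in\HH$ be a simple eigenvalue, with $X=[u\ v]$ normalized by \eqref{norm}. Suppose that $\det(X^TQ(z)X)$ has no real zero, and denote its zeros by $\lam,\bar\lam,\kappa,\bar\kappa$, where $\kappa\in\HH$. Define $\ell>0$ by
\[
\cosh\ell=\cosh d(\lam,\kappa)+\frac1{2\im\lam\,\im\kappa\,\det M_1}.
\]
Let $\im\theta\ge0$. There is an admissible $\Theta$ with eigenvalue $\theta$, such that $Q_\Theta$ is defined and $Z\ge0$, if and only if $\theta\in\HH$ and
\[
d(\theta,\lam)+d(\theta,\kappa)<\ell .
\]
\end{theorem}

\begin{proof}
The hypothesis implies that $X$ has rank $2$, so $M_1>0$. With $\widetilde E=M_1^{1/2}EM_1^{1/2}$ we have $M_1^{1/2}ZM_1^{1/2}=(I-\widetilde E)^{-1}\widetilde E$. Hence $Q_\Theta$ is defined with $Z\ge0$ exactly when $0\le E<M_1^{-1}$. Put $H=\Theta J$ and $A=W(\lam,0)-M_1^{-1}$. The condition becomes
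\begin{equation}\label{interval}
A<H\le W(\lam,0).
\end{equation}
From $Q(z)X=U(z)(z-\Lam)$ and $S=J$ we get
\[
X^TQ(z)X=\bigl((z-\Lam^T)M_1+J\bigr)(z-\Lam)=J(zJ-A)M_1(z-\Lam).
\]
So $\det(zJ-A)=a_{11}a_{22}-(z-a_{12})^2$ has the zeros $\kappa,\bar\kappa$, and $a_{11}a_{22}<0$. The definition of $A$ gives $a_{22}<0$. Thus $A=W(\kappa,-t)$ for some $t$. Lemma \ref{hyp}, applied to $W(\lam,0)-A=M_1^{-1}>0$, shows that $t=\ell$.

Any $H$ satisfying \eqref{interval} has $h_{11}>a_{11}>0$ and $h_{22}\le-\im\lam<0$. Hence $H=W(\theta,s)$ with $\theta\in\HH$, and $\theta,\bar\theta$ are the eigenvalues of $\Theta$. By Lemma \ref{hyp}, $W(\theta,s)$ satisfies \eqref{interval} if and only if
\[
d(\theta,\kappa)-\ell<s\le-d(\theta,\lam).
\]
Such an $s$ exists exactly when $d(\theta,\lam)+d(\theta,\kappa)<\ell$.
\end{proof}

\section{Examples}

All numbers in this section are exact.

\begin{example}\label{ex1}
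Let
\[
M=I_2,\qquad D=\mat{2&1\\1&2},\qquad K=\mat{7&1\\1&3}.
\]
The eigenvalues are $-1\pm2\ii$ and $-1\pm\sqrt3\,\ii$. We replace $\lam=-1+2\ii$ by $\theta=-2+\ii$. The eigenvector $x=(1,\ii)^T$ satisfies \eqref{norm}, so $X=I_2$.

In Theorem \ref{ellipse} we have $\kappa=-1+\sqrt3\,\ii$ and $\cosh\ell=2/\sqrt3$. Since $\cosh d(\lam,\theta)=3/2$, the target lies outside the ellipse. Hence no $P$ meets the requirement of the algorithm in \cite{GA}.

On the other hand, $-\lam^2=3+4\ii$ and $-\theta^2=-3+4\ii$, so $\rho(\lam,\theta)=\log4$. The algorithm of Section 4.2 returns the positive definite matrices
\[
M_\Theta=\frac1{29}\mat{11&4\\4&12},\qquad D_\Theta=\frac1{29}\mat{46&4\\4&16},\qquad K_\Theta=\frac1{29}\mat{56&-12\\-12&44},
\]
and $\det Q_\Theta(z)=\frac4{29}(z^2+4z+5)(z^2+2z+4)$.

The smaller value $s=\log2$ gives the same spectrum, with
\[
M_\Theta^{-1}=\mat{1&-1\\-1&5/2},\qquad C_\Theta=\mat{6&-5\\-5&4}.
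\]
Here $M_\Theta>0$, and $K_\Theta>0$ because there is no real eigenvalue. But $\det C_\Theta=-1$, so the damping matrix is indefinite.
\end{example}

\begin{example}
Let
\[
M=I_2,\qquad D=\mat{4&1\\1&1},\qquad K=\mat{3&1\\1&1},
\]
so that $\det Q(z)=(z+1)(z^3+4z^2+3z+2)$. We change $\Lam=-1$, with $X=(1,0)^T$. Then $S=2$, $(p_+,p_-)=(1,0)$ and $N(\mu)=D+\frac12(1+\mu)XX^T$. So $w(\mu)=1$ for $\mu\le-7$, and $w(\mu)=0$ otherwise.

By Theorem \ref{main}, a strictly passive modal update with target $\theta$ exists exactly for $-\sqrt7<\theta<0$. The barrier $-\sqrt7$ is not an eigenvalue of $Q$. By \eqref{mM} and \eqref{mK}, the mass and stiffness matrices stay positive definite on the larger interval $-3<\theta<0$.
\end{example}

\noindent{\bf Conclusion.}
For the no spillover updates \eqref{upd} with stable spectra, positive definiteness of all three coefficients is a single inequality for the square of the target matrix. This led to an exact description, under \eqref{A} and \eqref{B}, of the spectra attainable by strictly passive modal updates. For simple nonreal modes of real models, the semidefinite order is governed by the hyperbolic metric, which gave the closed-form update and the ellipse. We have not determined the exact attainable set when the new damping matrix need only be semidefinite, nor the analogue of Theorem \ref{ellipse} for several modes.

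\end{document}
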